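# The Cost of a Finite Alphabet in the Gaussian Information Bottleneck

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning systems often have to summarize continuous data with finitely many symbols. For Gaussian data the information bottleneck (IB) problem has an exact solution, but its representation is continuous. Here we determine how much the best $K$-symbol representation loses. For a scalar Gaussian pair we find the exact asymptotics of the excess loss, constant included, in two limits. At a fixed trade-off with optimal rate $R>0$, it is asymptotic to $\frac12\sqrt{\pi K(1-\tau^2)}\,\tau^{2K}$ as $K\to\infty$, where $\tau\in(0,1)$ solves $2\tau/(1+\tau^2)=1-e^{-2R}$. At fixed $K$ near the learning onset, $K$ symbols reproduce the optimal loss through order $2K-1$ of perturbation theory and fail at order $2K$, with an explicit coefficient. The same analysis gives the exact large-$K$ asymptotics of the capacity lost by the best $K$-point input to the real Gaussian channel at fixed signal-to-noise ratio, a problem raised by Wu and Verdú. For Gaussian vectors at a fixed trade-off with $d$ active modes, we show that the excess loss is $\exp[-\Theta(K^{1/d})]$.

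## 1 Information Bottleneck

A system that learns from continuous measurements often records the outcome in one of finitely many states. A clustering algorithm returns a label, a neuron emits a whole number of spikes, and a relay forwards an index. To compare such systems with an ideal learner, we need to know what the restriction to finitely many states costs.

The information bottleneck (IB) method makes this question precise [1]. An encoder $q(z|x)$ maps a source $X$ to a representation $Z$ that should predict a target $Y$, with $Z\leftrightarrow X\leftrightarrow Y$ a Markov chain. Encoders are ranked by the loss

$$L[q]=I(Z;X)-\beta I(Z;Y),\tag{1}$$

where $\beta$ sets the trade-off between compression and prediction. Information is in nats.

For jointly Gaussian variables, a noisy linear encoder minimizes this loss [2]. Ngampruetikorn and Schwab [3] expanded the IB problem around the learning onset, where informative encoders first become optimal. They found that two symbols already locate the Gaussian onset exactly, and suggested that discrete representations of continuous data might lose nothing.

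Their observation raises two questions. To what order in perturbation theory can $K$ symbols imitate the continuous solution? And how much do they lose at a finite distance from the onset? We answer both for scalar Gaussian variables, optimizing over all stochastic encoders.

## 2 Finite Representations

Let $X$ and $Y$ be jointly Gaussian with zero means, unit variances and correlation $0<\rho<1$. The learning onset is $\beta_c=\rho^{-2}$. For $\beta>\beta_c$ define

$$v=\frac{\beta_c-1}{\beta-1},\qquad \theta=1-v,\qquad \tau=\frac{\theta}{1+\sqrt{1-\theta^2}},\tag{2}$$

so that $\theta=2\tau/(1+\tau^2)$. The optimal encoder of Ref [2] has posteriors $G_m=\mathscr N(m,v)$, with centers $m\sim\mathscr N(0,\theta)$, and rate $R=-\frac12\ln v$. We denote its loss by $L^*$ and study

$$\Delta_K(\beta)=\inf\{L[q]-L^*:\ Z\text{ takes at most }K\text{ values}\}.$$

Put $c_k=4^{-k}\binom{2k}{k}\sim(\pi k)^{-1/2}$ and

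$$\Lambda=\sqrt{1-\tau^2}\;\tau^{2K}/c_K.\tag{3}$$

**Theorem 1.** *For a scalar Gaussian pair with $0<\rho<1$,*

$$\Delta_K(\beta)=\tfrac12\,(1-\beta^{1-2K})\,\Lambda\,(1+o(1))\tag{4}$$

*in each of the following limits:*

*(a) $K\to\infty$ with $\beta>\beta_c$ fixed;*

*(b) $\beta\downarrow\beta_c$ with $K\ge1$ fixed.*

*Moreover, for every finite $\beta_{\max}$ there is a constant $C=C(\rho,\beta_{\max})$ such that $\Lambda/C\le\Delta_K(\beta)\le C\Lambda$ for all $K\ge1$ and $\beta_c<\beta\le\beta_{\max}$.*

With $\varepsilon=\beta-\beta_c$, the two limits read

$$\text{(a)}\quad\Delta_K\sim\tfrac12\sqrt{\pi K(1-\tau^2)}\;\tau^{2K},\qquad\qquad
\text{(b)}\quad\Delta_K\sim\frac{1-\beta_c^{1-2K}}{2\binom{2K}{K}}\Big(\frac{\varepsilon}{\beta_c-1}\Big)^{2K}.$$

At a rate of one bit, for example, each additional symbol asymptotically divides the excess loss by $\tau^{-2}\approx4.9$.

### 2.1 Strong data processing inequality

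We first express the excess loss as a deficit in the Gaussian strong data processing inequality (SDPI). Let $\gamma$ be the standard Gaussian measure. Integrals, norms and inner products refer to $\gamma$ unless another measure is shown. Let $h_n$ be the orthonormal Hermite polynomials. Let $P$ be the Ornstein–Uhlenbeck operator with correlation $\beta^{-1/2}$, so that $Ph_n=\beta^{-n/2}h_n$.

Write $W$ for the channel from $X$ to $Y$. By Eq (2), $G_mW=\mathscr N(\rho m,\beta\rho^2v)$. For a posterior $r$ define

$$\delta(r)=D_{\rm KL}(r\|G_m)-\beta D_{\rm KL}(rW\|G_mW).$$

The terms involving the second moment of $r$ about $m$ cancel. Hence $\delta(r)$ equals $\beta\,\mathsf h(rW)-\mathsf h(r)$ plus a constant independent of $m$, where $\mathsf h$ is differential entropy. Since $\delta(G_m)=0$, an encoder with symbol probabilities $q(z)$ and posteriors $r_z$ has excess loss

$$L[q]-L^*=\sum_zq(z)\,\delta(r_z).\tag{5}$$

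Now use coordinates in which $G_m$ and $G_mW$ both become $\gamma$. If $r$ becomes $f\gamma$, then $rW$ becomes $(Pf)\gamma$, and

$$\delta=\int f\ln f-\beta\int Pf\ln Pf.\tag{6}$$

Changing $m$ translates the law $f\gamma$ and leaves $\delta$ unchanged. The SDPI says that $\delta\ge0$. Its Hessian on mean-zero functions is $\mathcal A=1-\beta P^2$, which satisfies $0\preceq\mathcal A\preceq1$ there. We need the following quantitative form, proved in Appendix A.

**Proposition 2.** *Let $f$ be a probability density with respect to $\gamma$ on $\mathbb R^d$ with $\int f\ln f<\infty$. After a suitable translation of $f\gamma$,*

$$\|\sqrt f-1\|_2^2\le C\delta,\tag{7}$$

*and for every mean-zero function $\omega$ with $\|\omega\|_\infty\le1$,*

$$\delta\ \ge\ \int f\,\mathcal A\omega-\tfrac12\langle\omega,\mathcal A\omega\rangle-C\|\omega\|_\infty\big(\delta+\|\omega\|_2^2\big).\tag{8}$$

*The constant $C$ is independent of $d$ and uniform for $\beta$ in compact subsets of $(1,\infty)$.*

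We will also use an elementary bound. If $F\ge0$ and $\xi=\sqrt F-1$, then $F-1=2\xi+\xi^2$, so for any function $a$,

$$\int|F-1|\,|a|\le2\|\xi\|_2\|a\|_2+\|\xi\|_2^2\|a\|_\infty.\tag{9}$$

## 3 Asymptotic Theory

By Proposition 2, the posteriors of a good encoder are close to Gaussians $G_m$. They average to $\gamma$, so we are led to approximate $\gamma$ by finite Gaussian mixtures. Throughout this section $\beta\le\beta_{\max}$, so $\tau$ is bounded away from one. Constants may depend on $\rho$ and $\beta_{\max}$.

A *$K$-mixture* is a function $M$ with $M\gamma=\sum_zw_zG_{m_z}$, where there are at most $K$ weights $w_z>0$, not necessarily normalized. We expand it in the functions

$$\psi_n(x)=\sqrt b\;h_n(bx)\,e^{-(b^2-1)x^2/4},\qquad b^2=\frac{1+\tau}{1-\tau}.$$

By a change of variables, these form an orthonormal basis of $L^2(\gamma)$. The next lemma collects the Hermite estimates that we need. Its proof is in Appendix B.

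**Lemma 3.**

*(i) Let $\kappa^2=(1+\tau^2)/(1-\tau^2)$, $u=m/\sqrt\theta$ and $s=\kappa u$. Then*

$$\int\psi_n\,dG_m=(1-\tau^2)^{1/4}\,\tau^{n/2}\,\kappa e^{-(s^2-u^2)/2}\,h_n(\sqrt2\,s).$$

*(ii) We have $\|\psi_n\|_\infty\le C\tau^{-n/2}(n+1)^{-1/4}$ and $\|\tau\psi_{n+2}-\psi_n\|_\infty\le C\tau^{-n/2}(n+1)^{-3/4}$.*

*(iii) Let $t$ be the average of $\sqrt\tau$ and $(1+3\tau)/(3+\tau)$. Then $t>\sqrt\tau$ and $\|\psi_n\|_4\le Ct^{-n/2}$.*

*(iv) There is an expansion*

$$h_i(s)h_j(s)=\sum_{0\le 2k\le i+j}\Gamma^{ij}_k\,h_{i+j-2k}(\sqrt2\,s)$$

*with $|\Gamma^{ij}_k|\le1$ and $\Gamma^{ii}_k=c_k\sqrt{c_{i-k}}$. Put $D=1+|i-K|+|j-K|+k$. Then $|\Gamma^{ij}_k|\le CD\sqrt{c_K}$, and $\Gamma^{ij}_k/\sqrt{c_K}-c_k\to0$ as $K\to\infty$ with $D$ bounded.*

*(v) Let $\lambda>1$, $K>J\ge0$, $|s|\le2\sqrt K$ and $l\ge-J$. Then, with $h_{-1}=0$,*

$$h_{K+l}(s)^2\le C_{\lambda,J}\,\lambda^l\,\big[h_{K-J-1}(s)^2+h_{K-J-2}(s)^2\big].$$

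Given a $K$-mixture, let $\mu$ be the measure with mass $w_z\kappa e^{-(s_z^2-u_z^2)/2}$ at $s_z$. Every positive measure with at most $K$ atoms arises in this way. The same transformation sends the continuous mixture $u\sim\gamma$, for which $M=1$, to $\mu=\gamma$. Lemma 3(i) therefore gives, for $l\ge-2K$,

$$\langle M-1,\psi_{2K+l}\rangle=\sqrt\Lambda\;\tau^{l/2}E_l,\qquad E_l\equiv\sqrt{c_K}\int h_{2K+l}(\sqrt2\,s)\,d(\mu-\gamma)(s).\tag{10}$$

In particular $\|M-1\|_2^2=\Lambda\sum_l\tau^lE_l^2$. The numbers $E_l$ are the errors of $\mu$ as a quadrature rule for $\gamma$.

### 3.1 Upper bound

**A family of quadrature rules.** Let $B$ be a real even polynomial of degree $J<K$, with $B(0)>0$ and no zeros in the closed unit disk. On the interval $x=2\cos\varphi$, $0<\varphi<\pi$, define

$$d\varrho=\frac2\pi\frac{\sin^2\varphi}{|B(e^{\mathrm i\varphi})|^2}\,d\varphi,\qquad V_l=\frac{\operatorname{Im}\big[e^{-\mathrm il\varphi}B(e^{-\mathrm i\varphi})\big]}{\sin\varphi}\quad(l\in\mathbb Z).$$

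Then $V_{l+1}+V_{l-1}=xV_l$. Expanding the square in $\|V_l\|^2_{L^2(\varrho)}$ gives the Laurent series

$$\sum_l\big(\|V_l\|^2_{L^2(\varrho)}-1\big)\zeta^{2l}=-B(1/\zeta)/B(\zeta),\qquad0<|\zeta|\le1.\tag{11}$$

The Bernstein–Szegő formula [4, Theorem 2.6] states that the orthonormal polynomials of $\varrho$ are $\pi_n=V_{-n-1}$ for $n\ge J$. Since $\varrho$ is symmetric, $x\pi_n=\alpha_{n+1}\pi_{n+1}+\alpha_n\pi_{n-1}$ with positive coefficients, and $\alpha_n=1$ for $n>J$.

Let $\mathsf J$ be the symmetric tridiagonal matrix on basis vectors $\mathbf e_0,\dots,\mathbf e_{K-1}$ with zero diagonal and

$$\mathsf J_{i-1,i}=\sqrt i\;\alpha_{K-i}.$$

Take $\mu$ to be its spectral measure at $\mathbf e_0$. This is a symmetric probability measure with $K$ atoms. For $B=1$ it is the Gauss–Hermite rule.

Identify $\mathbf e_i$ with $\pi_{K-1-i}$. The entries of $\mathsf J/\sqrt K$ are nonnegative, are at most those of multiplication by $x$, and converge to them as $K\to\infty$. In particular the atoms of $\mu$ lie in $[-2\sqrt K,2\sqrt K]$.

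Put $S_i=\int h_i^2\,d\mu=|h_i(\mathsf J)\mathbf e_0|^2$. The Hermite recurrence gives $h_i(\mathsf J)\mathbf e_0=\mathbf e_i$, and so $S_i=1$, for $i<K-J$. Divided by $\sqrt K$, this recurrence converges to that of the $V_l$. By induction on $l$, $h_{K+l}(\mathsf J)\mathbf e_0\to V_l$, and hence $S_{K+l}\to\|V_l\|^2_{L^2(\varrho)}$. Lemma 3(v) also gives $S_{K+l}\le C_{\lambda,J}\lambda^l$ for every $\lambda>1$ and $l\ge-J$.

Recall that $\sum_kc_ky^k=(1-y)^{-1/2}$, and write $(1-y)^{1/2}=\sum_kd_ky^k$. Inverting the case $i=j$ of Lemma 3(iv) yields

$$E_{2l}=\sqrt{c_K/c_{K+l}}\;\sum_{k=0}^{K+l}d_k\,(S_{K+l-k}-1).$$

The odd errors vanish by symmetry. Thus $E_{2l}=0$ for $l<-J$, and $|E_{2l}|\le C_{\lambda,J}\lambda^l$ for every $\lambda>1$. We use these rules in two ways.

First take $B=1$. Then $S_K=0$ and $E_0=-1$, so uniformly in $K$ and $\beta$,

$$\big\|\Lambda^{-1/2}(M-1)+\psi_{2K}\big\|_2\le C\tau.\tag{12}$$

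Next fix $\tau$ and a general $B$, on which constants may then depend, and let $K\to\infty$. Dominated convergence, Eq (11) and Parseval's identity give

$$\frac{\|M-1\|_2^2}{\Lambda}\longrightarrow\ \text{mean over }|\zeta|=\sqrt\tau\text{ of }\ \ |1-\zeta^2|\,\frac{|B(\zeta/\tau)|^2}{|B(\zeta)|^2}.\tag{13}$$

Here we used $1/\zeta=\bar\zeta/\tau$ on this circle. The expression being averaged is identically one for

$$B_*(\zeta)=\prod_{j\ge1}(1-\tau^{2j}\zeta^2)^{-1/2}.$$

This function is analytic and zero-free for $|\zeta|<1/\tau$. Taking $B$ to be a long Taylor polynomial of $B_*$, we make the limit in Eq (13) as close to one as we wish.

**From squared error to relative entropy.** In both cases, Eq (10) and Lemma 3(iii) give $\|M-1\|_4\le C\sqrt\Lambda\,t^{-K}$. The ratio $\ln(\tau/t^2)/\ln\tau$ is positive and continuous, and tends to one as $\tau\to0$. Hence there is a constant $\nu>0$ with

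$$\|M-1\|_4^4\le C\Lambda^{1+2\nu},\qquad\|M-1\|_3^3\le\|M-1\|_2\|M-1\|_4^2\le C\Lambda^{1+\nu}.\tag{14}$$

Where $M\ge\frac12$, we have $M-1-\ln M\le\frac12(M-1)^2+C|M-1|^3$. The set $\{M<\frac12\}$ has measure at most $C\Lambda^{1+2\nu}$. Some atom of $\mu$ has mass at least $1/K$, and this atom alone gives $-\ln M(x)\le C(K+x^2)$. By Hölder's inequality the set contributes at most $CK\Lambda^{1+3\nu/2}$. Since $\Lambda$ decays exponentially in $K$,

$$\int(M-1-\ln M)\le\tfrac12\|M-1\|_2^2+C\Lambda^{1+\nu}.\tag{15}$$

**The encoder.** Take the softmax encoder

$$q(z|x)\propto w_z\,e^{-(x-m_z)^2/2v}.\tag{16}$$

Compare the true law of $(Z,X,Y)$ with the law obtained from the same encoder and channel when the source is $M\gamma/\int M$. Under the second law the posteriors are exactly $G_{m_z}$. Write $D_X,D_Y,D_Z,D_{YZ}$ for the divergences of the true marginals from those of the second law. Equation (5) and the chain rule give

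$$L[q]-L^*=(D_X-D_Z)-\beta(D_{YZ}-D_Z)\le\min\big\{D_X,\ D_X-\beta D_Y+(\beta-1)D_Z\big\}.\tag{17}$$

Now $D_X=\ln\int M-\int\ln M$ is at most the left side of Eq (15). Equation (12) therefore gives $\Delta_K\le C\Lambda$ uniformly, and Eq (13) gives the upper bound in limit (a).

In limit (b), take $B=1$. As $\tau\to0$ we have $\psi_n\to h_n$ in $L^2$, so by Eq (12),

$$\Lambda^{-1/2}\Big(1-M\big/\!\textstyle\int M\Big)\to h_{2K}\quad\text{in }L^2.$$

The channel multiplies $h_{2K}$ by $\rho^{2K}$, so Fatou's lemma gives $\liminf D_Y/\Lambda\ge\frac12\rho^{4K}$. Each $q(z|x)$ converges boundedly to a positive constant. The two laws of $Z$ therefore differ by $o(\sqrt\Lambda)$, and $D_Z=o(\Lambda)$. Equation (17) now yields $\limsup\Delta_K/\Lambda\le\frac12(1-\beta_c^{1-2K})$.

### 3.2 Lower bound

Consider any encoder with at most $K$ symbols and excess loss $\Delta$. Set $w_z=q(z)$ and choose $m_z$ for each posterior according to Proposition 2. Write $f_z$ for the standardized density and $\delta_z$ for its deficit. The posteriors average to $\gamma$, and squared Hellinger distance is jointly convex. The resulting $K$-mixture thus satisfies

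$$H^2\equiv\|\sqrt M-1\|_2^2\le C\sum_zw_z\delta_z=C\Delta.\tag{18}$$

The rest of this subsection applies to any $K$-mixture. Put $\eta=H/\sqrt\Lambda$. Since $(2K+l+1)(1+|l|)\ge2K$, Lemma 3(ii) gives

$$\|\psi_{2K+l}\|_\infty\le C(1+|l|)\,\tau^{-l/2}\Lambda^{-1/2}.$$

Equations (9) and (10) then imply

$$|E_l|\le2\eta\,\tau^{-l/2}+C\eta^2(1+|l|)\,\tau^{-l}.\tag{19}$$

Because $\mu$ has at most $K$ atoms, some polynomial $Q=\sum_{j=0}^Kp_jh_{K-j}$ with $\sum_jp_j^2=1$ vanishes on all of them. Set $p_i=0$ for $i<0$. Integrating $h_{K-i}Q$ against $\mu-\gamma$, we obtain for every integer $i\le K$

$$-p_i=\sum_{j,k\ge0}p_j\,\frac{\Gamma_k^{K-i,K-j}}{\sqrt{c_K}}\,E_{-i-j-2k},\tag{20}$$

where the sum runs over $j\le K$ and $i+j+2k\le2K$. For $i\ge0$, only errors with nonpositive index appear. Lemma 3(iv) and Eq (19) give

$$|p_i|\le C(\eta+\eta^2)(1+i)^2\,\tau^{i/2}.\tag{21}$$

As $\sum p_i^2=1$, the ratio $\eta$ is bounded below by a positive constant. With Eq (18) this proves $\Delta_K\ge\Lambda/C$.

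It remains to find the sharp constants. By Sec 3.1 we may restrict attention to encoders with $\Delta=O(\Lambda)$, for which $\eta$ is bounded. It suffices to show that every such sequence of encoders has a subsequence obeying the claimed lower bound.

### 3.3 Large alphabets

In limit (a), a single test function detects almost all of the unavoidable error.

**Lemma 4.** *Fix $\tau\in(0,1)$ and $\sigma>0$. Consider $K$-mixtures with $K\to\infty$ and $H^2=O(\Lambda)$. There are a subsequence and a finitely supported sequence $(a_l)$ such that $\Psi=\sum_la_l\psi_{2K+l}$ satisfies*

$$\|\Psi\|_2=1,\qquad\sqrt\Lambda\,\|\Psi\|_\infty\to0,\qquad\lim\Lambda^{-1/2}\langle1-M,\Psi\rangle\ge1-\sigma.$$

*Proof.* Write $M-1=2\xi+\xi^2$ with $\xi=\sqrt M-1$, and split $E_l=E_l'+E_l''$ accordingly in Eq (10). Bessel's inequality gives $\sum_l\tau^l(E_l')^2\le4\eta^2$. For fixed $l$, the second bound of Lemma 3(ii) gives

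$$\tau^{l+2}E''_{l+2}-\tau^lE''_l=O(K^{-1/2}).$$

Pass to a subsequence along which all $p_j$, $E'_l$ and $E''_l$ converge, and use the same symbols for the limits. Then $\tau^lE''_l$ has period two, and $\sum p_j^2=1$ by Eq (21). Lemma 3(iv) and Eq (19) justify dominated convergence in Eq (20), so

$$-p_i=\sum_{j,k\ge0}p_jc_k\,(E'+E'')_{-i-j-2k}\qquad(i\in\mathbb Z).$$

The contribution of $E''$ is $\tau^i$ times a sequence of period two in $i$. The contribution of $E'$ is $O(\tau^{i/2})$, and $p_i=0$ for $i<0$. Letting $i\to-\infty$ shows that the periodic sequence is zero. We may therefore drop $E''$ for every $i$.

Put $p(\zeta)=\sum_jp_j\zeta^j$ and $E'(\zeta)=\sum_lE'_l\zeta^l$. The identities above say that, in $L^2$ of the circle $|\zeta|=\sqrt\tau$,

$$-p(1/\zeta)=p(\zeta)\,(1-\zeta^2)^{-1/2}\,E'(\zeta).\tag{22}$$

Thus $p$ is a nonzero function in the Hardy space of the disk of radius $\tau^{-1/2}$. The mean of $\ln|p|$ on its boundary is at least the mean on the smaller circle of radius $\tau^{1/2}$. The mean of $\ln|1-\zeta^2|$ on the smaller circle is zero. Equation (22) shows that $\ln|E'|$ has nonnegative mean, and Jensen's inequality gives

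$$\sum_l\tau^l(E'_l)^2\ge1.$$

Finally, the coefficient sequences of finite combinations of $\tau\psi_{2K+l+2}-\psi_{2K+l}$ are dense in $\ell^2(\mathbb Z)$, because $\tau\zeta^2-1$ has no zero on the unit circle. Choose such a unit sequence $(a_l)$ with $-\sum_la_l\tau^{l/2}E'_l\ge1-\sigma$. Lemma 3(ii) gives $\sqrt\Lambda\|\Psi\|_\infty=O(K^{-1/2})$. In particular $\langle\xi^2,\Psi\rangle=o(\sqrt\Lambda)$, and the claim follows. ∎

Apply the lemma to the mixture of Sec 3.2, and put $\Psi_z(y)=\Psi(m_z+\sqrt v\,y)$. We claim that the channel erases this test function:

$$\sum_zw_z\|P\Psi_z\|_2^2\to0.\tag{23}$$

To prove this, choose $\chi$ with $2\ln(1/\tau)<\chi<\tau^{-1}-\tau$. The centers with $m_z^2>2\chi K$ have total weight at most

$$2\int_{x^2>2\chi K}M\le4e^{-\chi K}+4H^2=O(\Lambda).$$

They contribute $O(\Lambda)\|\Psi\|_\infty^2=o(1)$ to Eq (23).

For the other centers we use Hermite's differential equation, which here reads

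$$\psi_n''-x\psi_n'+\frac{b^2-1}{2}\psi_n+b^2\Big(n-\frac{x^2}{\tau^{-1}-\tau}\Big)\psi_n=0.$$

Hence $F(y)=\psi_n(m+\sqrt v\,y)$ obeys

$$\Big(n-\frac{m^2}{\tau^{-1}-\tau}\Big)F=(\mathcal D_0+m\mathcal D_1)F,$$

where $\mathcal D_0$ and $\mathcal D_1$ are differential operators with polynomial coefficients, independent of $n$ and $m$. In the Hermite basis they are banded with polynomially growing entries, so $P\mathcal D_0$ and $P\mathcal D_1$ are bounded on $L^2$. For $n=2K+O(1)$ and $m^2\le2\chi K$, it follows that $\|PF\|_2^2\le C\|F\|_2^2/K$. Since

$$\int M\psi_n^2\le(1+H\|\psi_n\|_\infty)^2=O(1),$$

these centers contribute $O(1/K)$. This proves Eq (23).

We now apply Eq (8) to each posterior with $\omega_z=\sqrt\Lambda\,(\Psi_z-\int\Psi_z)$. These functions tend to zero uniformly, and

$$\sum_zw_z\int f_z\omega_z=\sqrt\Lambda\,\langle1-M,\Psi\rangle\ge(1-\sigma-o(1))\Lambda,$$

$$\sum_zw_z\langle\omega_z,\mathcal A\omega_z\rangle\le\sum_zw_z\|\omega_z\|_2^2\le\Lambda\int M\Psi^2\le(1+o(1))\Lambda.$$

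Equations (7), (9) and (23), with the Cauchy–Schwarz inequality, give $\sum_zw_z|\int f_zP^2\omega_z|=o(\Lambda)$. Averaging Eq (8) over $z$ therefore yields $\Delta\ge(\frac12-\sigma-o(1))\Lambda$. Since $\sigma$ is arbitrary, Theorem 1(a) follows.

### 3.4 Learning onset

Now fix $K$ and let $\tau\to0$. Equations (19) and (21) give $E_l\to0$ for $l<0$ and $p_i\to0$ for $i>0$. After a choice of sign, $Q\to h_K$. The atoms of $\mu$ thus stay bounded, and $m_z\to0$. Equation (20) with $i=0$, together with $\Gamma_0^{KK}=\sqrt{c_K}$, gives $E_0\to-1$.

The mass of $\mu$ is at most $\kappa$, so the pointwise Hermite bound (B2) gives $|E_l|\le C_K2^l$ for $l>0$. For $l\le0$, the coefficients $\tau^{l/2}E_l$ are bounded by Eq (19). Along a subsequence, Eq (10) then gives

$$\Lambda^{-1/2}(1-M)\to F\quad\text{in }L^2,\qquad\text{with}\quad\langle F,h_{2K}\rangle=1.$$

Fix a bounded Lipschitz mean-zero function $\omega$, and apply Eq (8) to each posterior with $\sqrt\Lambda\,\omega$. In the original coordinates,

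$$\int f_z\,\mathcal A\omega=\int\Phi_z\,d(r_z-G_{m_z}),\qquad\Phi_z(x)=(\mathcal A\omega)\big((x-m_z)/\sqrt v\big).$$

Each $\Phi_z$ converges boundedly and locally uniformly to $\mathcal A_c\omega$, where $\mathcal A_c$ is $\mathcal A$ at $\beta_c$. By Eqs (7) and (9), replacing $\Phi_z$ by this limit changes the average over $z$ by $o(\sqrt\Lambda)$. Since $\sum_zw_z(r_z-G_{m_z})=(1-M)\gamma$, we obtain

$$\liminf\Delta/\Lambda\ge\langle F,\mathcal A_c\omega\rangle-\tfrac12\langle\omega,\mathcal A_c\omega\rangle.$$

As $\omega\to h_{2K}$ in $L^2$, the right side tends to $\frac12(1-\beta_c^{1-2K})$. This completes the proof of Theorem 1. ∎

The proof also describes the good encoders. The moments of $\mu$ through order $2K-1$ converge to those of $\gamma$, and the only measure with at most $K$ atoms and these moments is the Gauss–Hermite rule. Whenever $\Delta=O(\varepsilon^{2K})$, the symbol probabilities therefore converge, after relabeling, to the Gauss–Hermite weights.

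## 4 Frontier & Channel Capacity

**The IB frontier.** Let $I_K(R)$ be the supremum of $I(Z;Y)$ over encoders with at most $K$ symbols and $I(Z;X)\le R$. The unrestricted frontier is $I_\infty(R)=-\frac12\ln(1-\rho^2+\rho^2e^{-2R})$ [2].

**Corollary 5.** *In the setting of Theorem 1, let $\beta$ correspond to the rate $R$, so that $\theta=1-e^{-2R}$. Then $I_\infty(R)-I_K(R)\sim\Lambda/(2\beta)$ as $K\to\infty$ with $R>0$ fixed. For fixed $K\ge2$ and $R\to0$,*

$$I_\infty(R)-I_K(R)\sim\frac{\rho^2-\rho^{4K}}{2\binom{2K}{K}}\,(2R)^{2K}.$$

*Proof.* The gap is at least $\Delta_K(\beta)/\beta$ by definition, so Theorem 1 gives the lower bounds.

For the upper bounds, keep the rule $\mu$ of Sec 3.1 fixed and construct the encoder (16) at trade-offs $\beta'$ with $|\beta'-\beta|\le C'\sqrt\Lambda$. In both limits $\tau'/\tau=1+o(1/K)$ on this window, so the estimates of Sec 3.1 hold with the same leading terms.

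The function $R'\mapsto R'-\beta'I_\infty(R')$ is convex, with second derivative bounded away from zero on bounded intervals. An encoder with excess loss $O(\Lambda)$ therefore has rate within $O(\sqrt\Lambda)$ of the optimal rate at $\beta'$. That optimal rate has derivative $1/[2(\beta'-1)]$, and the rate of the encoder (16) is continuous in $\beta'$. For a large enough constant $C'$, some $\beta'$ in the window thus gives rate exactly $R$. For that encoder, $I_\infty(R)-I(Z;Y)$ is at most its excess loss divided by $\beta'$. ∎

**Finite constellations.** Let $\mathsf C_K$ be the supremum of $I(U;\sqrt{\mathsf{snr}}\,U+N)$ over real inputs with at most $K$ values and $\mathbb EU^2\le1$, where $N\sim\gamma$ is independent of $U$. Both the values and their probabilities are free. Wu and Verdú [5] asked how fast $\mathsf C_K$ approaches the Gaussian capacity.

**Theorem 6.** *For fixed $\mathsf{snr}>0$ and $K\to\infty$,*

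$$\tfrac12\ln(1+\mathsf{snr})-\mathsf C_K\sim\tfrac12\sqrt{\pi K(1-\tau^2)}\;\tau^{2K},\qquad\tau=\frac{\mathsf{snr}}{1+\mathsf{snr}+\sqrt{1+2\,\mathsf{snr}}}.$$

*Proof.* Put $\theta=\mathsf{snr}/(1+\mathsf{snr})$ and $v=1-\theta$. The rescaled output $\sqrt\theta\,U+\sqrt v\,N$ has law $M\gamma$ for a $K$-mixture $M$. The gap to capacity equals

$$\int M\ln M+\frac\theta2\,(1-\mathbb EU^2).$$

For the lower bound we may assume that the gap is $O(\Lambda)$. Then $H^2\le\int M\ln M=O(\Lambda)$, and Lemma 4 applies. The variational formula for relative entropy gives

$$\int M\ln M\ge-\sqrt\Lambda\int M\Psi-\int\big(e^{-\sqrt\Lambda\,\Psi}-1\big)\ge\big(\tfrac12-\sigma-o(1)\big)\Lambda.$$

For the upper bound, take the mixture of Eq (13) and correct its mass and power as follows. For even $n$ we have $\int h_n(\sqrt2\,s)\,d\gamma(s)=\sqrt{c_{n/2}}$, and for odd $n$ the integral vanishes. Lemma 3(i) thus gives $|\langle\psi_n,1\rangle|\le\tau^{n/2}$. The Hermite recurrence then gives $|\langle\psi_n,x^j\rangle|\le C(n+1)^2\tau^{n/2}$ for $j\le4$.

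By Eq (10), the moments of $M\gamma$ through order four are within $O(K^2\Lambda)$ of those of $\gamma$. The same then holds for the moments $\sum_zw_zu_z^j$. Multiplying $w_z$ by $1+a+a'u_z^2$, with suitable $a,a'=O(K^2\Lambda)$, makes the mass and the second moment exactly one.

Since $u_z^2\le4K$, the weights stay positive and $M$ changes by a factor $1+O(K^3\Lambda)$. By Eq (14), the gap for this input is

$$\int M\ln M\le\tfrac12\|M-1\|_2^2+C\|M-1\|_3^3=\tfrac12\|M-1\|_2^2+o(\Lambda).$$

Letting $B$ approach $B_*$ in Eq (13) finishes the proof. ∎

## 5 Finite Representations for Gaussian Vectors

Let $X$ and $Y$ be jointly Gaussian vectors with canonical correlations $1>\rho_1\ge\rho_2\ge\cdots$. Call mode $i$ *active* if $\beta\rho_i^2>1$. For an active mode, define $\tau_i$ by Eq (2) with $\beta_c=\rho_i^{-2}$, and put $a_i=\ln(1/\tau_i)$.

**Theorem 7.** *Fix $\beta$ with $d\ge1$ active modes. The inactive modes do not affect $\Delta_K(\beta)$, so for $d=1$ it equals the scalar quantity of Theorem 1. For any $d$, as $K\to\infty$,*

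$$2-o(1)\le\frac{\ln[1/\Delta_K(\beta)]}{(Ka_1\cdots a_d)^{1/d}}\le2\,(d!)^{1/d}+o(1).$$

*Proof.* In canonical coordinates, split the data into an active pair $(X',Y')$ and an independent inactive pair $(X'',Y'')$. Data processing and the Gaussian SDPI give

$$\beta I(Z;Y''|Y')\le\beta I(Z,X';Y'')\le I(Z,X';X'')=I(Z;X''|X').$$

Hence $L[q]\ge I(Z;X')-\beta I(Z;Y')$, with equality for encoders that ignore $X''$. We may discard the inactive modes.

For the left inequality, encode mode $i$ separately with $\lfloor(Ka_1\cdots a_d)^{1/d}/a_i\rfloor$ symbols. This uses at most $K$ symbols in total. The excess losses add, and Theorem 1 bounds each of them.

For the right inequality, note that every active mode has posterior correlation $\beta^{-1/2}$. Equations (5), (6) and (18) therefore hold in $\mathbb R^d$, and Lemma 3(i) applies coordinate by coordinate. Put

$$T=[d!\,(K+1)\,a_1\cdots a_d]^{1/d}.$$

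By comparison with the volume of a simplex, more than $K$ multi-indices satisfy $\mathbf a\cdot\mathbf j\le T$. Some combination $Q$ of the corresponding tensor Hermite polynomials has $\|Q\|_2=1$ and vanishes on the atoms of $\mu$. Expand $Q^2$ using $|\Gamma^{ij}_k|\le1$, and then use Eq (9) and Lemma 3(i, ii). This gives

$$1=\Big|\int Q^2\,d(\mu-\gamma)\Big|\le K^{O(1)}\max_{\mathbf a\cdot\mathbf n\le2T}\Big|\int h_{\mathbf n}(\sqrt2\,s)\,d(\mu-\gamma)\Big|\le K^{O(1)}\big(He^T+H^2e^{2T}\big).$$

Thus $\Delta_K\ge K^{-O(1)}e^{-2T}$. ∎

The number of symbols needed for a small excess loss $\Delta$ is therefore $\Theta(\ln^d(1/\Delta))$. Each mode that becomes active raises the power of the logarithm by one.

## 6 Comparisons to Previous Works

Ngampruetikorn and Schwab [3] showed that a binary representation with one rare symbol has the correct Gaussian onset. The operator $\mathcal A$ is their Hessian, evaluated at a Gaussian posterior. Theorem 1 shows that the agreement they observed has finite order. The best binary encoder matches the continuous loss through $\varepsilon^3$ and fails at $\varepsilon^4$, and its two symbols become equally likely at the onset. That no finite encoder is exactly optimal above the onset already follows from the equality case of the entropy power inequality. The size of the gap does not.

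For finite targets, Hirche and Winter [6] bounded the alphabet size needed to approximate the IB function, with an error that decays as a power of $K$. Binucci and Banelli [7] studied quantization of the Gaussian IB representation through an additive-noise model. Our lower bounds make no assumption about the form of the encoder.

For finite constellations, Wu and Verdú [5] used Gauss quadrature to obtain a capacity gap $O(\theta^{2K})$. Ma, Wu and Yang [8] studied best approximation by finite Gaussian mixtures. They obtained the exponent up to constant factors and corrected a lower bound stated in Ref [5]. To our knowledge the exact exponent was not known. Theorem 6 gives the exponent, the power of $K$ and the leading constant.

Several ingredients come from earlier work. Lower bounds from the low rank of a moment matrix appear in Ref [8]. Rescaled Gauss–Hermite rules were used for Gaussian-kernel quadrature by Karvonen, Oates and Girolami [9]. The modified rules of Sec 3.1 belong to the classical theory of positive quadrature [10]. The use of a geometric mean to identify the sharp constant follows Szegő [4] and has a close analogue in rational approximation [11]. Proposition 2 is derived from the log-Sobolev stability theorem of Dolbeault, Esteban, Figalli, Frank and Loss [12].

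## 7 Discussion & Outlook

For scalar Gaussian data, one formula describes the cost of a finite alphabet both at the learning onset and for large alphabets. Near the onset, each additional symbol gains two orders of perturbation theory. Away from it, each symbol asymptotically reduces the excess loss by the factor $\tau^2$, which depends on the rate but not on the correlation between source and target. In both limits a softmax of affine functions of $x$ is asymptotically optimal.

Two questions remain open. With several active modes, Theorem 7 leaves a factor $(d!)^{1/d}$ in the exponent, and closing it appears related to the problem of minimal cubature formulas. Our estimates also assume bounded $\beta$. When $\beta$ grows with $K$, the exponential law must eventually give way to the power law of hard quantization, and we have not described this crossover.

## References

[1] N. Tishby, F. C. Pereira and W. Bialek. The information bottleneck method. *Proc. 37th Allerton Conference* (1999).

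[2] G. Chechik, A. Globerson, N. Tishby and Y. Weiss. Information bottleneck for Gaussian variables. *J. Mach. Learn. Res.* 6 (2005).

[3] V. Ngampruetikorn and D. J. Schwab. Perturbation theory for the information bottleneck. *NeurIPS* (2021). arXiv:2105.13977.

[4] G. Szegő. *Orthogonal Polynomials*, 4th ed. American Mathematical Society (1975).

[5] Y. Wu and S. Verdú. The impact of constellation cardinality on Gaussian channel capacity. *Proc. 48th Allerton Conference* (2010).

[6] C. Hirche and A. Winter. An alphabet-size bound for the information bottleneck function. *Proc. IEEE ISIT* (2020).

[7] F. Binucci and P. Banelli. Information bottleneck meets quantization: finite rate analysis and optimal designs. arXiv:2606.10869.

[8] Y. Ma, Y. Wu and P. Yang. On the best approximation by finite Gaussian mixtures. arXiv:2404.08913.

[9] T. Karvonen, C. J. Oates and M. Girolami. Integration in reproducing kernel Hilbert spaces of Gaussian kernels. *Math. Comp.* 90 (2021).

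[10] F. Peherstorfer. Characterization of positive quadrature formulas. *SIAM J. Math. Anal.* 12 (1981).

[11] L. Baratchart, H. Stahl and F. Wielonsky. Asymptotic error estimates for $L^2$ best rational approximants to Markov functions. *J. Approx. Theory* 108 (2001).

[12] J. Dolbeault, M. J. Esteban, A. Figalli, R. L. Frank and M. Loss. Sharp stability for Sobolev and log-Sobolev inequalities, with optimal dimensional dependence. *Camb. J. Math.* 13 (2025). arXiv:2209.08651.

[13] E. Nelson. The free Markoff field. *J. Funct. Anal.* 12 (1973).

[14] C. Borell. Positivity improving operators and hypercontractivity. *Math. Z.* 180 (1982).

## Appendix A. Stability of the strong data processing inequality

Let $P_t$ be the Ornstein–Uhlenbeck operator with correlation $e^{-t}$. Then $P=P_T$ with $e^{2T}=\beta$. We use three published results, each valid in every dimension.

**Log-Sobolev stability [12].** There is a universal $c_*>0$ such that every probability density $f$ with finite Fisher information satisfies

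$$\frac12\int\frac{|\nabla f|^2}{f}-\int f\ln f\ \ge\ c_*\min_{a\in\mathbb R^d}\big\|\sqrt f-e^{a\cdot x/2-|a|^2/4}\big\|_2^2.\tag{A1}$$

Reference [12] also optimizes over a scalar multiple of the exponential. For nonnegative unit vectors, this changes the squared distance by at most a factor of two.

**Hypercontractivity [13], in exponential form.** For $U>0$ with $\ln U$ integrable,

$$\int e^{\beta P\ln U}\le\Big(\int U\Big)^\beta.\tag{A2}$$

**Reverse hypercontractivity [14].** For $F\ge0$ and $0<p\le1-e^{-2t}$,

$$\int\ln P_tF\ge\frac1p\ln\int F^p.\tag{A3}$$

*Proof of Proposition 2.* Put $f_t=P_tf$. By de Bruijn's identity, the derivative of $e^{2t}\int f_t\ln f_t$ is $-2e^{2t}$ times the left side of Eq (A1) at $f_t$. Integrating over $(0,T)$ shows that $\delta\ge0$, and that this left side is at most $C\delta$ at some $t\in(0,T/2]$. Let $a$ attain the minimum in Eq (A1) at that time. Translating $f\gamma$ by $-e^ta$, we obtain

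$$\|\sqrt{f_t}-1\|_2^2\le C\delta.$$

If $\delta$ exceeds a fixed constant $\delta_0>0$, both claims hold with a large $C$. Indeed $\|\sqrt f-1\|_2^2\le2$, $|\int f\mathcal A\omega|\le(1+\beta)\|\omega\|_\infty$ and $\mathcal A\succeq0$. We may thus assume that $\delta$ is small.

Take $p=1-e^{-T}$. The inequality $1+p(y-1)-y^p\le C(\sqrt y-1)^2$, valid for $y\ge0$, gives $\int f_t^p\ge1-C\delta$. Applying Eq (A3) for the remaining time $T-t\ge T/2$ yields

$$\int(f_T-1-\ln f_T)=-\int\ln f_T\le C\delta.\tag{A4}$$

Define $g=e^{\beta P\ln f_T}$. By Eq (A2), $\int g\le1$. Therefore

$$\int(g-1-\ln g)\le-\beta\int\ln f_T\le C\delta.\tag{A5}$$

Since $P$ is symmetric, $\delta=\int f\ln(f/g)$. We write this as a sum of two nonnegative terms:

$$\delta=\int\Big(f\ln\frac fg-f+g\Big)+\Big(1-\int g\Big).\tag{A6}$$

Now use $y-1-\ln y\ge(\sqrt y-1)^2$. Equations (A4)–(A6) show that the squared norms of $\sqrt{f_T}-1$, $\sqrt g-1$ and $\sqrt f-\sqrt g$ are all at most $C\delta$. The triangle inequality proves Eq (7). Equations (A4) and (A5), with $\ln g=\beta P\ln f_T$, also give

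$$\|g-1-\beta P(f_T-1)\|_1\le C\delta.\tag{A7}$$

For Eq (8), write $\mathrm{err}$ for any quantity bounded in absolute value by $C\|\omega\|_\infty(\delta+\|\omega\|_2^2)$. Let $F$ be $g$ or $f_T$, and let $a$ be one of the mean-zero functions $\mathcal A\omega$, $-P\omega$ and $-\beta P^2\omega$. Taylor's theorem and Eq (9), applied to $a^2$, give

$$\int F(e^a-1)=\int Fa+\tfrac12\|a\|_2^2+\mathrm{err}.\tag{A8}$$

The pointwise inequality $f\ln(f/g)-f+g\ge fa-g(e^a-1)$, with $a=\mathcal A\omega$, bounds the first term of Eq (A6) below by

$$\int f\,\mathcal A\omega-\int g\,\mathcal A\omega-\tfrac12\|\mathcal A\omega\|_2^2+\mathrm{err}.$$

For the second term, apply Eq (A2) to $U=f_Te^{-P\omega}$. The number $y=\int U-1$ satisfies $|y|\le C\|\omega\|_\infty$. By Eqs (9) and (A8), it also satisfies $|y|\le C(\delta+\|\omega\|_2^2)$. Hence $(1+y)^\beta=1+\beta y+\mathrm{err}$. Expanding both sides of Eq (A2) with Eq (A8), we find

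$$1-\int g\ \ge\ -\beta\int gP^2\omega+\frac{\beta^2}2\|P^2\omega\|_2^2+\beta\int f_TP\omega-\frac\beta2\|P\omega\|_2^2+\mathrm{err}.$$

Add the two bounds. The quadratic terms sum to $-\frac12\langle\omega,\mathcal A\omega\rangle$. The linear terms other than $\int f\mathcal A\omega$ sum to $-\int[g-1-\beta P(f_T-1)]\,\omega$, which is $\mathrm{err}$ by Eq (A7). This proves Eq (8). ∎

## Appendix B. Hermite estimates

We prove Lemma 3 from the generating function

$$\sum_nh_n(y)\frac{\zeta^n}{\sqrt{n!}}=e^{y\zeta-\zeta^2/2}\tag{B1}$$

and Mehler's formula, which for $0<t<1$ gives

$$t^nh_n(y)^2\le\sum_jt^jh_j(y)^2=(1-t^2)^{-1/2}e^{ty^2/(1+t)}.\tag{B2}$$

**(i)** Put $\alpha=(b^2-1)/2=\tau/(1-\tau)$. By Eq (B1) and a Gaussian integral,

$$\sum_n\frac{\zeta^n}{\sqrt{n!}}\int\psi_n\,dG_m=\sqrt{\frac b{1+\alpha v}}\;\exp\Big(-\frac{\zeta^2}2+\frac{2bm\zeta+b^2v\zeta^2-\alpha m^2}{2(1+\alpha v)}\Big).$$

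Here $v=(1-\tau)^2/(1+\tau^2)$ and $1+\alpha v=(1+\tau)/(1+\tau^2)$. The prefactor becomes $(1-\tau^2)^{1/4}\kappa$, and the exponent becomes

$$\sqrt{2\tau}\,s\zeta-\tfrac12\tau\zeta^2-\tfrac12(s^2-u^2).$$

Comparing with Eq (B1) proves the claim.

**(ii)** For $n\ge1$, apply Cauchy's formula to Eq (B1) on the circle $\zeta=\sqrt{\tau n}\,e^{\mathrm i\varphi}$. With $y=bx$,

$$\tau^{n/2}\psi_n(x)=\frac{\sqrt{b\,n!}}{2\pi n^{n/2}}\int_{-\pi}^{\pi}\exp\Big(y\zeta-\frac{\zeta^2}2-\frac{\tau y^2}{2(1+\tau)}\Big)e^{-\mathrm in\varphi}\,d\varphi.$$

The real part of the exponent, maximized over $y$, is $\frac n2[1-(1-\tau)\sin^2\varphi]$. Stirling's formula gives

$$\tau^{n/2}\|\psi_n\|_\infty\le Cn^{1/4}\int_{-\pi}^{\pi}e^{-n(1-\tau)\sin^2\varphi/2}\,d\varphi\le Cn^{-1/4}.$$

Use the same circle for $\psi_{n+2}$. The integral for $\tau^{n/2}(\tau\psi_{n+2}-\psi_n)$ has the extra factor

$$n^{-1}\sqrt{(n+1)(n+2)}\;e^{-2\mathrm i\varphi}-1=O(n^{-1}+|\sin\varphi|),$$

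which improves the bound by $n^{-1/2}$. The case $n=0$ follows from $\|\psi_0\|_\infty=\sqrt b$ and the bound on $\psi_2$.

**(iii)** The identity $(1+3\tau)^2-\tau(3+\tau)^2=(1-\tau)^3$ shows that $\sqrt\tau<t<(1+3\tau)/(3+\tau)$. Equation (B2) gives

$$\psi_n(x)^2\le Ct^{-n}\exp\frac{(t-\tau)x^2}{(1-\tau)(1+t)}.$$

The coefficient of $x^2$ is below $\frac14$ exactly when $t<(1+3\tau)/(3+\tau)$. The margin is uniform for $\tau$ bounded away from one. Squaring and integrating proves the claim.

**(iv)** The product $h_i(s)h_j(s')$ is a unit vector in the Hermite space of degree $i+j$ on the plane. This space has the orthonormal basis

$$h_{i+j-r}\Big(\frac{s+s'}{\sqrt2}\Big)\,h_r\Big(\frac{s-s'}{\sqrt2}\Big),\qquad0\le r\le i+j.$$

Set $s'=s$. Since $h_r(0)=0$ for odd $r$ and $|h_{2k}(0)|=\sqrt{c_k}\le1$, we obtain the expansion and the bound $|\Gamma^{ij}_k|\le1$.

For an explicit formula, use

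$$e^{(a+a')s-(a^2+a'^2)/2}=e^{\sqrt2s\zeta-\zeta^2/2}\,e^{-(a-a')^2/4},\qquad\zeta=(a+a')/\sqrt2.$$

Take the part of degree $i+j$ and extract the coefficient of $a^ia'^j$ on $a=1/a'=e^{\mathrm i\varphi}$. With $n=i+j-2k$, this gives

$$\Gamma^{ij}_k=\sqrt{\frac{2^n\,i!\,j!}{n!}}\cdot\frac1{\pi\,k!}\int_{-\pi/2}^{\pi/2}\cos^n\varphi\,\sin^{2k}\varphi\,\cos[(i-j)\varphi]\,d\varphi.$$

For $i=j$ this is a beta integral, and it equals $c_k\sqrt{c_{i-k}}$.

Suppose next that $D\le K^{1/4}$. On the range of integration, $1-\cos[(i-j)\varphi]\le CD^2\sin^2\varphi$. The mean of $\sin^2\varphi$ under the weight $\cos^n\varphi\sin^{2k}\varphi$ is $(2k+1)/(i+j+2)$. Dropping the last cosine thus causes a relative error $O(D^3/K)$.

Stirling's formula now shows, uniformly for $D\le K^{1/4}$, that the square root is $c_K^{-1/2}K^k(1+o(1))$ and the remaining factor is $c_kK^{-k}(\pi K)^{-1/2}(1+o(1))$. Hence $\Gamma^{ij}_k=c_k\sqrt{c_K}\,(1+o(1))$ in this range. If $D>K^{1/4}$, or if $K$ is bounded, the estimate $|\Gamma^{ij}_k|\le CD\sqrt{c_K}$ follows from $|\Gamma^{ij}_k|\le1$.

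**(v)** The Hermite recurrence maps $(h_i,h_{i-1})$ to $(h_{i+1},h_i)$ by the matrix

$$\begin{pmatrix}s/\sqrt{i+1}&-\sqrt{i/(i+1)}\\1&0\end{pmatrix}.$$

For $i\ge K-J-1$, these matrices are bounded by a constant depending only on $J$. For $i\ge K$, a product of $N$ consecutive ones differs by $O_N(1/i)$ from

$$\begin{pmatrix}y&-1\\1&0\end{pmatrix}^N,\qquad y=s/\sqrt{i+1}\in[-2,2].$$

The entries of this power are Chebyshev polynomials bounded by $N+1$, so its norm is at most $2N+2$. Choose $N$ with $(2N+3)^2\le\lambda^N$. Once $i$ exceeds both $K$ and a constant depending on $\lambda$, each block of $N$ steps multiplies the squared norm by at most $\lambda^N$. The number of remaining steps is bounded in terms of $\lambda$ and $J$, which proves the claim. ∎
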